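\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal C}
\newcommand{\Z}{\mathcal Z}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\on}{^{\otimes n}}

\begin{document}

\title{The Polynomial Prefactor in Finite Alphabet Composite Hypothesis Testing Without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of the optimal Type II error for testing between two arbitrary compact classes of full support laws on a finite alphabet. The Type I error must not exceed $e^{-nr}$, where $r>0$ lies below the phase transition threshold. For convex classes the order is known to be $n^{-1/(2\lambda)}e^{-nE(r)}$, where $\lambda$ is the optimal R\'enyi order. Without convexity, we give bounds that match up to a constant factor and involve only the exponents and R\'enyi orders of simple pairs. Up to powers of $\log n$, they reduce to the average degrees of a bipartite graph of nearly hardest pairs. At almost every rate, the convex formula holds if and only if two covering numbers are bounded, and the generalised likelihood ratio test then attains it. This condition is met for almost every choice of the rate and of a translation of the alternative class, however irregular the classes are. It can fail in natural problems, including goodness of fit testing under Hellinger separation on four or more letters. We also give a sharp upper bound on the power of $n$ and show that fractal dimensions can enter it.
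\end{abstract}

\begin{IEEEkeywords}
Composite Hypothesis Testing, Minimax Testing, Nonconvex Classes, R\'enyi Divergence, Polynomial Prefactor, Generalised Likelihood Ratio Test
\end{IEEEkeywords}

\section{Introduction}

A binary test trades the probability of rejecting a true null hypothesis, the Type I error, against that of accepting a false one, the Type II error. Suppose that both hypotheses are simple and that the Type I error is at most $e^{-nr}$. Below a threshold rate, the optimal Type II error decays with the Hoeffding exponent $E(r)$ \cite{hoeffding,blahut}. Strong large deviation estimates refine this to the order $n^{-1/(2\lambda)}e^{-nE(r)}$, where $\lambda$ is the R\'enyi order attaining the exponent \cite{bahadur,csiszar}.

When the hypotheses are classes of laws, one test must control the errors of all their members. On a finite alphabet this has no effect on the exponent, which is that of the hardest simple pair \cite{hoeffding,mosonyi}. The method of types behind this fact loses polynomial factors, so it does not identify the prefactor. A least favourable pair would identify it \cite{huber}, but such a pair need not exist even for convex classes \cite{gul}.

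The closest earlier work is that of Vera-Sig\"uenza and Esposito \cite{source}. For compact convex classes with full support, they show that the prefactor is still $n^{-1/(2\lambda)}$ \cite[Prop.~2]{source}. Its power is therefore determined by the slope of the exponent and involves no dimension \cite[Cor.~4]{source}. Their test thresholds the log-likelihood ratio of a joint R\'enyi projection, and convexity is what makes this one statistic control both classes. Many statistical models are not convex. Examples are product laws, curved parametric families, and the set of laws at least a given distance from the null. In this work, we ask what determines the prefactor for such classes.

Earlier answers concern particular structures or particular tests. Huang and Moulin \cite{huang} obtain sharp asymptotics for a simple null against finitely many alternatives. Moulin and Johnstone \cite{moulin} find dimension dependent terms for the Rao and generalised likelihood ratio (GLR) tests in exponential families, and Kallenberg \cite{kallenberg} bounds the Bahadur deficiency of likelihood ratio tests in such families. Zeitouni, Ziv, and Merhav \cite{zeitouni} study optimality of the GLR test at the level of exponents. Covering a class by small pieces and combining the resulting tests goes back to Le Cam \cite{lecam} and Birg\'e \cite{birge}. Goldenshluger, Juditsky, and Nemirovski \cite{gjn} bound the risk of testing finite unions of convex hypotheses by the spectral norm of a matrix of pairwise risks. Our use of cells and bipartite graphs builds on these achievability arguments. We are not aware of an earlier result giving the polynomial order of the minimax error for general nonconvex classes.

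\subsection{Contributions}
All results concern compact classes with full support on $d$ letters, and positive rates below the threshold.
\begin{enumerate}
\item We determine the optimal Type II error up to a constant factor. We also give an expression without priors, accurate up to powers of $\log n$, in terms of bipartite graphs of pairs. See Section~\ref{sec:bounds}.
\item At regular rates, which include almost every rate, we characterise the classes for which the formula of \cite{source} holds. The GLR test is optimal up to a constant factor for all of them. See Section~\ref{sec:criterion}.
\item We show that general position can replace convexity. For any two classes, the formula holds for almost every rate and translation of the alternative class. See Section~\ref{sec:generic}.
\item We give a sharp upper bound on the power of $n$, and construct classes whose power contains any prescribed dimension in $[0,d-2]$. See Section~\ref{sec:range}.
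\item We evaluate the prefactor for goodness of fit testing under R\'enyi separation, at all but finitely many rates of an interval, and for nondegenerate manifolds of hardest pairs. See Section~\ref{sec:examples}.
\end{enumerate}

\section{Problem formulation and definitions}

\subsection{Problem formulation}
Let $\mathcal X=\{1,\ldots,d\}$ with $d\ge2$. We regard laws as vectors in $\mathbb R^d$, with Euclidean norm $|\cdot|$. Let $\C_0$ and $\C_1$ be nonempty compact classes of full support laws, and fix
\[
0<r<D(\C_1\|\C_0):=\min_{P\in\C_0,\,Q\in\C_1}D(Q\|P).
\]
Minimising over randomised tests $\varphi:\mathcal X^n\to[0,1]$, the optimal Type II error is
\[
\beta_n^\star:=\min\Big\{\max_{Q\in\C_1}\mathbb E_{Q\on}[1-\varphi]\ :\ \max_{P\in\C_0}\mathbb E_{P\on}[\varphi]\le e^{-nr}\Big\}.
\]
By compactness, there is $\kappa>0$ such that
\[
\C_0\times\C_1\subseteq\Z:=\{(P,Q):\ P\ge\kappa,\ Q\ge\kappa,\ D(Q\|P)\ge r+\kappa\},
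\]
where the first two inequalities hold at every letter.

\subsection{Definitions}
For $\lambda\in(0,1)$, write $H_\lambda(Q,P)=\sum_xQ(x)^\lambda P(x)^{1-\lambda}$ and $D_\lambda(Q\|P)=(\lambda-1)^{-1}\log H_\lambda(Q,P)$. For a pair $z=(P,Q)$, let $R_{\lambda,z}=Q^\lambda P^{1-\lambda}/H_\lambda(Q,P)$.

\begin{definition}
Let $z=(P,Q)$ have full support and $D(Q\|P)>r$. Its order $\lambda_z$ is the unique $\lambda\in(0,1)$ with $D(R_{\lambda,z}\|P)=r$. Put $R_z=R_{\lambda_z,z}$, $\rho_z=(1-\lambda_z)/\lambda_z$, and
\begin{equation}
E_z=D(R_z\|Q)=\max_{0<\lambda<1}\frac{1-\lambda}{\lambda}\,[D_\lambda(Q\|P)-r],
\qquad b_n(z)=n^{-1/(2\lambda_z)}e^{-nE_z}.
\label{eq:pair}
\end{equation}
\end{definition}
Uniqueness, the second expression for $E_z$, and the relation $\partial E_z/\partial r=-\rho_z$ are classical; see \cite[Cor.~1 and proof of Lemma~6]{source}. The quantity $b_n(z)$ is the order of the optimal error for the simple problem $z$.

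\begin{definition}
The composite exponent is $E=E(r)=\min_{z\in\C_0\times\C_1}E_z$. The gap of a pair is $\Delta(z)=E_z-E$, and the set of hardest pairs is $\Sigma=\{z\in\C_0\times\C_1:\Delta(z)=0\}$.
\end{definition}

\begin{definition}
Partition $\mathbb R^d$ into a grid of half open cubes of side $n^{-1/2}$. Their nonempty intersections with $\C_0$ and $\C_1$ are the null cells $A$ and the alternative cells $B$. A block is a product $c=A\times B$. In each block fix any pair $z_c=(P_c,Q_c)$, and write $\lambda_c,\rho_c,R_c,E_c$ for its parameters.
\end{definition}
There are $O(n^{d-1})$ blocks.

\section{Bounds}
\label{sec:bounds}

\subsection{The order of the optimal error}
A converse based on one pair ignores that a test must serve many nearly hardest pairs at once. To account for this, take finitely supported priors $\Pi_0$ on $\C_0$ and $\Pi_1$ on $\C_1$. For $c=A\times B$, define
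\[
m_c=\bigg[\int_A\Big(\int_Bb_n(P,Q)\,d\Pi_1(Q)\Big)^{1/\rho_c}d\Pi_0(P)\bigg]^{\rho_c},
\]
and combine the blocks through
\[
\Psi_n(\beta)=\sup_{\Pi_0,\Pi_1}\sum_c\Big(\frac{m_c}{\beta}\Big)^{\lambda_c},
\qquad \B_n=\inf\{\beta>0:\Psi_n(\beta)\le1\}.
\]
These quantities involve neither tests nor laws on $\mathcal X^n$.

\begin{theorem}
\label{thm:order}
There are $K$ and $n_0$, depending only on $(d,\kappa,r)$, such that
\[
K^{-1}\B_n\le\beta_n^\star\le K\B_n\qquad\text{for all }n\ge n_0.
\]
\end{theorem}
The proof is given in Appendix~\ref{app:order}. Since the constants are uniform, the classes may vary with $n$ provided that $\kappa$ stays fixed.

When one hypothesis is simple, the priors can be eliminated.

\begin{corollary}
\label{cor:simple}
Put $b_c=\sup_{z\in c}b_n(z)$. If $\C_1$ is a singleton, then $\beta_n^\star=\Theta(\sum_cb_c)$. If $\C_0$ is a singleton, then $\beta_n^\star$ has the order of the solution $\beta$ of $\sum_c(b_c/\beta)^{1/\rho_c}=1$.
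\end{corollary}
The proof is given in Appendix~\ref{app:simple}. Thus, against a simple alternative, the errors of the null cells add.

\subsection{A bound without priors}
Call a nonempty set $G\subseteq\C_0\times\C_1$ a \emph{separated graph} if it has at most one pair in each block. Its pairs are the edges of a bipartite graph whose vertex sets $G_0\subseteq\C_0$ and $G_1\subseteq\C_1$ are the projections of $G$. Define
\[
\G_n=\sup_{G\text{ separated}}\ \min_{z\in G}\ b_n(z)\,\frac{|G|}{|G_1|}\Big(\frac{|G|}{|G_0|}\Big)^{\rho_z}.
\]

\begin{theorem}
\label{thm:graph}
There are $K$ and $n_0$, depending only on $(d,\kappa,r)$, such that
\[
K^{-1}\G_n\le\beta_n^\star\le(\log n)^K\,\G_n\qquad\text{for all }n\ge n_0.
\]
\end{theorem}
The proof is given in Appendix~\ref{app:graph}.

The two ratios are the average degrees of the graph. An alternative collects Type II error from each of its $|G|/|G_1|$ neighbours. A null law divides its Type I budget among $|G|/|G_0|$ neighbours, and dividing the budget of a pair by $k$ multiplies its Type II error by about $k^{\rho_z}$. Theorem~\ref{thm:graph} shows that these two effects account for the entire power of $n$.

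\section{When does the hardest pair determine the prefactor?}

\subsection{A necessary and sufficient condition}
\label{sec:criterion}
Without convexity, different hardest pairs may have different orders. The following condition excludes this.

\begin{definition}
The rate $r$ is \emph{regular} if there are real numbers $\rho$ and $K$ such that $E(r')\ge E(r)-\rho(r'-r)-K(r'-r)^2$ for all $r'$ near $r$.
\end{definition}
Appendix~\ref{app:envelope} shows that almost every rate is regular. At a regular rate, $\rho=-E'(r)>0$ and every hardest pair has the same order $\lambda=1/(1+\rho)$. The formula of \cite{source} then reads
\begin{equation}
\beta_n^\star=\Theta\big(n^{-1/(2\lambda)}e^{-nE}\big).
\label{eq:convex}
\end{equation}

Let $\mathcal N(Y,\delta)$ be the least number of balls of radius $\delta$ covering $Y$. For $\eta>0$, define
\[
N_0(\eta)=\max_{Q\in\C_1}\mathcal N\big(\{P\in\C_0:\Delta(P,Q)\le\eta\},\sqrt\eta\big),\qquad
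N_1(\eta)=\max_{P\in\C_0}\mathcal N\big(\{Q\in\C_1:\Delta(P,Q)\le\eta\},\sqrt\eta\big).
\]
These count the distinguishable, nearly hardest opponents of a single law.

\begin{theorem}
\label{thm:criterion}
Let $r$ be regular, and put $\Gamma_n=n^{1/(2\lambda)}e^{nE}\beta_n^\star$.
\begin{enumerate}
\item[(i)] There is $a>0$ such that $\Gamma_n\ge a\max\{N_0(1/n),N_1(1/n)^\rho\}$ for all large $n$.
\item[(ii)] Let $k_0,k_1\ge0$, and suppose that $N_i(\eta)=O(\eta^{-k_i/2})$ as $\eta\downarrow0$ for $i=0,1$. Then $\Gamma_n=O(n^{(k_0+\rho k_1)/2})$. For large $n$, this bound is achieved by the GLR test that rejects when
\[
\log\frac{\max_{Q\in\C_1}Q\on(x^n)}{\max_{P\in\C_0}P\on(x^n)}\ge n(r-E)+\frac{k_1-1}{2\lambda}\log n+\log L,
\]
where $L$ is a sufficiently large constant.
\item[(iii)] Formula \eqref{eq:convex} holds if and only if $N_0$ and $N_1$ are bounded.
\end{enumerate}
\end{theorem}
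The proof is given in Appendix~\ref{app:criterion}.

The criterion explains the role of convexity. If $\C_i$ is convex, then $N_i$ is bounded, as shown at the end of that proof. If both classes are convex, then $E$ is a maximum of affine functions of $r$ \cite[Thm.~4]{source}, so every rate is regular. This recovers the order found in \cite{source} and shows that the GLR test also attains it.

\subsection{Classes in general position}
\label{sec:generic}
For $u\in\mathbb R^d$ with $\sum_xu(x)=0$, write $\C_1+u=\{Q+u:Q\in\C_1\}$. Let $\mathcal O$ be the set of $(r,u)$ such that $\C_1+u$ consists of full support laws and $0<r<D(\C_1+u\|\C_0)$. It is an open subset of a space of dimension $d$.

\begin{theorem}
\label{thm:generic}
For Lebesgue almost every $(r,u)\in\mathcal O$, the rate $r$ is regular for the problem $(\C_0,\C_1+u)$, and \eqref{eq:convex} holds with the exponent and order of that problem. This order is attained by the GLR test of Theorem~\ref{thm:criterion} with $k_1=0$.
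\end{theorem}
The proof is given in Appendix~\ref{app:generic}. No smoothness is assumed, and the classes may be Cantor sets or have infinitely many components. The constants may depend on the classes and on $(r,u)$.

\section{How large can the prefactor be?}
\label{sec:range}
We return to arbitrary rates below the threshold. Define the power $p_n$ by $\beta_n^\star=n^{p_n}e^{-nE}$.

\begin{theorem}
\label{thm:range}
As $n\to\infty$,
\begin{equation}
\max_{z\in\Sigma}\Big\{-\frac1{2\lambda_z}\Big\}-o(1)\le p_n\le\max_{z\in\Sigma}\Big\{-\frac1{2\lambda_z}+\frac{d-2}{2}\max(1,\rho_z)\Big\}+o(1).
\label{eq:range}
\end{equation}
Conversely, let $z_0=(P_0,Q_0)$ have full support and $D(Q_0\|P_0)>r$, and let $s\in[0,d-2]$. Every neighbourhood of $z_0$ contains compact problems $\C_0\times\{Q_0\}$ and $\{P_0\}\times\C_1$ for which, respectively,
\[
p_n\to\max_{z\in\Sigma}\Big\{-\frac1{2\lambda_z}+\frac s2\Big\}
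\qquad\text{and}\qquad
p_n\to\max_{z\in\Sigma}\Big\{-\frac1{2\lambda_z}+\frac{s\rho_z}2\Big\}.
\]
\end{theorem}
The proof is given in Appendix~\ref{app:range}. Taking $s=0$ attains the lower bound in \eqref{eq:range}. Taking $s=d-2$ and a small neighbourhood attains the upper bound, through the first problem if $\rho_{z_0}<1$ and through the second if $\rho_{z_0}>1$.

\section{Illustrations}
\label{sec:examples}
The first setting is goodness of fit testing, where the alternative consists of the laws outside a R\'enyi ball.

\begin{proposition}
\label{prop:ball}
Let $d\ge3$, $\lambda\in(0,1)$, and $\rho=(1-\lambda)/\lambda$. Let $P$ be a law and $\delta,\kappa_0>0$, and suppose that $D_\lambda(Q\|P)\le\delta$ implies $\min_xQ(x)>\kappa_0$. Put
\[
\C_0=\{P\},\qquad\C_1=\{Q:\ Q\ge\kappa_0,\ D_\lambda(Q\|P)\ge\delta\}.
\]
Then $I=\{D(R_{\lambda,(P,Q)}\|P):D_\lambda(Q\|P)=\delta\}$ is an interval of positive length below the threshold. For all but finitely many $r\in I$,
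\[
\beta_n^\star=\Theta\Big(n^{-\frac1{2\lambda}+\frac{\rho(d-3)}2}\,e^{-n\rho(\delta-r)}\Big).
\]
\end{proposition}
The proof is given in Appendix~\ref{app:ball}.

Hellinger separation corresponds to $\lambda=1/2$ and gives the prefactor $n^{(d-5)/2}$, whereas \eqref{eq:convex} would give $n^{-1}$. Hence, for $d\ge4$, varying the rate alone cannot replace the translation in Theorem~\ref{thm:generic}.

The second setting allows both classes to contribute.

\begin{proposition}
\label{prop:smooth}
Let $r$ be regular. Suppose that $\Sigma$ is a compact smooth submanifold of dimension $s$ without boundary, and that $\Delta(z)$ lies between two positive constant multiples of $\operatorname{dist}(z,\Sigma)^2$ on $\C_0\times\C_1$. Suppose also that $(P,Q)\mapsto Q$ and $(P,Q)\mapsto P$ have constant ranks $s-k_0$ and $s-k_1$ on $\Sigma$. Then
\[
\beta_n^\star=\Theta\Big(n^{-\frac1{2\lambda}+\frac{k_0+\rho k_1}{2}}\,e^{-nE}\Big),
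\]
and the GLR test attains this order.
\end{proposition}
The proof is given in Appendix~\ref{app:smooth}.

The power depends on the dimensions $k_0$ and $k_1$ of the sets of hardest opponents of a single law. The dimensions of the classes do not appear. Both $k_0$ and $k_1$ can be positive. To see this, take $\lambda=1/2$ in Proposition~\ref{prop:ball}, and let $M$ be the manifold of hardest alternatives found in its proof. Test $\{P\otimes Q:Q\in M\}$ against $\{Q\otimes P:Q\in M\}$ at rate $\delta$. Every pair has order $1/2$ and exponent $\delta$, and $E(r')\ge2\delta-r'$. Thus Proposition~\ref{prop:smooth} applies with $k_0=k_1=d-3$.

\section{Conclusion}
For compact full support classes on a finite alphabet, at positive rates below the threshold, the prefactor of the optimal Type II error is governed by how nearly hardest pairs share their members. Convexity and general position both limit this sharing, and the hardest pair then gives the correct order. Otherwise, mixtures can improve on every pairwise converse by a power of $n$.

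We have not identified the leading constant, nor decided whether the logarithmic factor in Theorem~\ref{thm:graph} is necessary. Classes that meet the boundary of the simplex, and rates above the threshold, are also outside the present analysis.

\appendices

\section{Bounds}
We write $X\lesssim Y$ for $X\le KY$, and $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$. The positive constants $K$ and $a$ may change between occurrences, and $n$ is sufficiently large. In this appendix all constants, including the lower bound on $n$, depend only on $(d,\kappa,r)$.

\subsection{Lemma~\ref{lem:pair}}
Let $h_z$ be the vector $\log(Q/P)$ minus the average of its coordinates, and let $\nu_z=h_z/|h_z|$. Gradients with respect to a law act on vectors of zero sum.

\begin{lemma}
\label{lem:pair}
The maps $\lambda_z,R_z,E_z,\nu_z$ are smooth in $(r,z)$ and Lipschitz on $\Z$. The numbers $\lambda_z$, $1-\lambda_z$, and $|h_z|$ are bounded away from zero on $\Z$. For $z=(P,Q)\in\Z$ and every law $V$,
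\begin{equation}
\begin{aligned}
D(V\|P)&=r+\lambda_z\langle V-R_z,h_z\rangle+D(V\|R_z),\\
D(V\|Q)&=E_z-(1-\lambda_z)\langle V-R_z,h_z\rangle+D(V\|R_z),
\end{aligned}
\label{eq:two}
\end{equation}
and hence
\begin{equation}
D(V\|Q)+\rho_z[D(V\|P)-r]=E_z+D(V\|R_z)/\lambda_z.
\label{eq:gibbs}
\end{equation}
If also $z'=(P',Q')\in\Z$, then
\begin{align}
E_{z'}&=D(R_z\|Q')+\rho_z[D(R_z\|P')-r]+O(|z-z'|^2),\label{eq:split}\\
|z-z'|&\lesssim|R_z-R_{z'}|+|E_z-E_{z'}|+\min\{|\nu_z-\nu_{z'}|,|P-P'|,|Q-Q'|\}.\label{eq:inverse}
\end{align}
Moreover, $\nabla_QE_z=-R_z/Q$ and $\nabla_PE_z=-\rho_zR_z/P$. If $P=P'$ or $Q=Q'$, then
\begin{equation}
E_{z'}\ge E_z+\langle\nabla E_z,z'-z\rangle+a|z'-z|^2.
\label{eq:strong}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The derivative of $D(R_{\lambda,z}\|P)$ in $\lambda$ is $\lambda\operatorname{Var}_{R_{\lambda,z}}(h_z)>0$. The implicit function theorem gives smoothness, and compactness gives the uniform bounds. Note that $R_z\ge\kappa$, so $D(V\|R_z)\le|V-R_z|^2/\kappa$.

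Up to additive constants, $\log(R_z/P)=\lambda_zh_z$ and $\log(R_z/Q)=-(1-\lambda_z)h_z$. This gives \eqref{eq:two} and \eqref{eq:gibbs}. Apply \eqref{eq:gibbs} to $z'$ with $V=R_z$. Both $D(R_z\|R_{z'})$ and $(\rho_z-\rho_{z'})[D(R_z\|P')-r]$ are $O(|z-z'|^2)$, which proves \eqref{eq:split}. The gradients follow from \eqref{eq:split}, applied with $\kappa/2$ in place of $\kappa$.

For a full support law $R$ and a unit vector $\nu$ of zero sum, let $W_s\propto Re^{s\nu}$. The function
\[
D(R\|W_s)=\log\mathbb E_R[e^{s\nu}]-s\,\mathbb E_R[\nu]
\]
increases from $0$ to $\infty$ on $s>0$, with positive derivative. For $(R,\nu)=(R_z,\nu_z)$, the law $Q$ is the unique such $W_s$ at which this function equals $E_z$. For $(R_z,-\nu_z)$, the law $P$ is the unique such $W_s$ at which it equals $r$. Thus $z$ is a smooth function of $(R_z,\nu_z,E_z)$. Also, $\nu_z$ is obtained by centring and normalising either $\log(R_z/P)$ or $\log(Q/R_z)$. All these maps are Lipschitz on the relevant compact sets, which proves \eqref{eq:inverse}.

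By \eqref{eq:pair}, $E_{z'}\ge-\lambda_z^{-1}\log H_{\lambda_z}(Q',P')-\rho_zr$. Equality holds at $z'=z$, so the gradients agree there. On laws bounded below by $\kappa$, the Hessian of the right side in either $P'$ or $Q'$ is at least $(1-\lambda_z)\kappa$ times the identity. This proves \eqref{eq:strong}.
\end{IEEEproof}

\subsection{Lemma~\ref{lem:block}}
For a block $c=A\times B$, define
\[
f_c(P)=e^{-n[D(R_c\|P)-r]},\qquad g_c(Q)=e^{-nD(R_c\|Q)}.
\]
A block has diameter $O(n^{-1/2})$. Thus \eqref{eq:split} and the Lipschitz bound on $\lambda_z$ give
\begin{equation}
b_n(P,Q)\asymp n^{-1/(2\lambda_c)}f_c(P)^{\rho_c}g_c(Q)\qquad\text{on }c.
\label{eq:factor}
\end{equation}

For a type $V$ with type class $T_V$, put $t=\sqrt n\,|V-R_c|$ and $S=n\langle V-R_c,h_{z_c}\rangle$. For $P\in A$,
\[
\log\frac{P\on(T_V)}{R_c\on(T_V)}=-nD(R_c\|P)-\lambda_cS+n\Big\langle V-R_c,\log\frac P{P_c}\Big\rangle,
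\]
and the last term is $O(t)$. The same calculation applies to $Q\in B$. Hence, uniformly over all types,
\begin{equation}
e^{nr}P\on(T_V)=f_c(P)R_c\on(T_V)e^{-\lambda_cS+O(t)},\qquad
Q\on(T_V)=g_c(Q)R_c\on(T_V)e^{(1-\lambda_c)S+O(t)}.
\label{eq:tilt}
\end{equation}
These relations persist when we integrate, or take a supremum, over a cell.

\begin{lemma}
\label{lem:block}
Let $u,v>0$, and let $U_0,U_1$ be functions on types satisfying
\[
U_0(V)=uR_c\on(T_V)e^{-\lambda_cS+O(t)},\qquad U_1(V)=vR_c\on(T_V)e^{(1-\lambda_c)S+O(t)}.
\]
Then $\sum_V\min\{U_0,U_1\}\lesssim n^{-1/2}u^{1-\lambda_c}v^{\lambda_c}$. If $\log(u/v)=O(\sqrt n)$, the reverse inequality holds even when the sum is restricted to $t\le K$, for a suitable $K$.
\end{lemma}

\begin{IEEEproof}
With $\tau=\log(u/v)$,
\begin{equation}
\min\{U_0,U_1\}=u^{1-\lambda_c}v^{\lambda_c}R_c\on(T_V)\,e^{O(t)}\min\{e^{-\lambda_c(S-\tau)},e^{(1-\lambda_c)(S-\tau)}\}.
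\label{eq:min}
\end{equation}
If $V\ge\kappa/2$, Stirling's formula gives $R_c\on(T_V)\asymp n^{-(d-1)/2}e^{-nD(V\|R_c)}$. Otherwise $D(V\|R_c)\ge a$, and we use $R_c\on(T_V)\le e^{-nD(V\|R_c)}$. In both cases, Pinsker's inequality yields $R_c\on(T_V)\lesssim n^{-(d-1)/2}e^{-t^2/4}$. Therefore
\[
\min\{U_0,U_1\}\lesssim u^{1-\lambda_c}v^{\lambda_c}\,n^{-(d-1)/2}e^{-t^2/8}e^{-a|S-\tau|}.
\]

Choose letters $i$ and $j$ at which $h_{z_c}$ is largest and smallest, so that $h_{z_c}(i)-h_{z_c}(j)\asymp1$. Once the other $d-2$ counts are fixed, $S$ runs through an arithmetic progression with this step. The sum of $e^{-a|S-\tau|}$ along it is $O(1)$. Bound $t^2$ below by $n\sum_{x\ne i,j}(V(x)-R_c(x))^2$. The sum over the other counts is then a Gaussian sum of order $n^{(d-2)/2}$, which proves the upper bound.

For the lower bound, choose each count $nV(x)$ with $x\ne i,j$ within $\sqrt n$ of $nR_c(x)$. There are at least $n^{(d-2)/2}$ choices. For each of them,
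\[
S=[h_{z_c}(i)-h_{z_c}(j)]\,[nV(i)-nR_c(i)]+O(\sqrt n),
\]
where the last term does not depend on $V(i)$. Since $\tau=O(\sqrt n)$, some integer $nV(i)=nR_c(i)+O(\sqrt n)$ gives $|S-\tau|=O(1)$. For large $n$ this defines a type with $t=O(1)$, and so $R_c\on(T_V)\asymp n^{-(d-1)/2}$. Summing \eqref{eq:min} over these types completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:order}}
\label{app:order}
\begin{IEEEproof}
Fix priors and a number $\beta\ge e^{-nE-\sqrt n}$. Define
\[
U_A(V)=e^{nr}\int_AP\on(T_V)\,d\Pi_0,\qquad U_B(V)=\frac1\beta\int_BQ\on(T_V)\,d\Pi_1,\qquad
J=\sum_V\min\Big\{\sum_AU_A,\sum_BU_B\Big\}.
\]
Put $w_c=(m_c/\beta)^{\lambda_c}$. We first show that
\begin{equation}
\sum_cw_c-1\ \lesssim\ J\ \lesssim\ \sum_cw_c.
\label{eq:J}
\end{equation}

Let $u_c=\int_Af_c\,d\Pi_0$ and $v_c=\beta^{-1}\int_Bg_c\,d\Pi_1$. Blocks with $u_cv_c=0$ contribute nothing below. By \eqref{eq:factor}, $w_c\asymp n^{-1/2}u_c^{1-\lambda_c}v_c^{\lambda_c}$. By \eqref{eq:tilt}, Lemma~\ref{lem:block} applies to $(U_A,U_B)$ with $(u,v)=(u_c,v_c)$. The upper bound in \eqref{eq:J} now follows from
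\[
\min\Big\{\sum_AU_A,\sum_BU_B\Big\}\le\sum_{A,B}\min\{U_A,U_B\}.
\]

Call a block \emph{active} if $w_c\ge n^{-d}$. The other blocks contribute $O(1/n)$ to $\sum_cw_c$. Every block satisfies
\[
\log u_c\le K\sqrt n,\qquad\log v_c\le K\sqrt n-n(E_c-E)\le K\sqrt n.
\]
An active block also satisfies $(1-\lambda_c)\log u_c+\lambda_c\log v_c\ge-K\log n$. For such a block, both logarithms are therefore $O(\sqrt n)$, and $0\le E_c-E\lesssim n^{-1/2}$. Lemma~\ref{lem:block} gives
\begin{equation}
w_c\lesssim\sum_{V:\,|V-R_c|\le Kn^{-1/2}}\min\{U_A(V),U_B(V)\}.
\label{eq:local}
\end{equation}

Fix $V$, and consider the active blocks whose sum in \eqref{eq:local} includes $V$. Their values of $R_c$ and $E_c$ agree to within $O(n^{-1/2})$. If two of them share a null cell or an alternative cell, \eqref{eq:inverse} shows that they lie within $O(n^{-1/2})$ of each other. Each cell thus belongs to $O(1)$ of these blocks. The sum of $\min\{U_A(V),U_B(V)\}$ over them is consequently at most a constant times each of $\sum_AU_A(V)$ and $\sum_BU_B(V)$. Summing \eqref{eq:local} over the active blocks proves \eqref{eq:J}.

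The tests and the two sets of mixtures are compact convex sets in finite dimensional spaces. The minimax theorem for bilinear functions gives
\[
\min_\varphi\Big\{e^{nr}\max_{P\in\C_0}\mathbb E_{P\on}[\varphi]+\frac1\beta\max_{Q\in\C_1}\mathbb E_{Q\on}[1-\varphi]\Big\}=\sup_{\Pi_0,\Pi_1}J.
\]
If this value is at most $1$, then $\beta_n^\star\le\beta$. If it exceeds $2$, then $\beta_n^\star\ge\beta$.

Since the orders are bounded away from zero,
\begin{equation}
\Psi_n(s\beta)\le s^{-a}\Psi_n(\beta)\qquad\text{for all }s\ge1\text{ and }\beta>0.
\label{eq:scale}
\end{equation}
Thus $\B_n$ is finite. Point mass priors give $\B_n\ge\max_zb_n(z)\ge n^{-K}e^{-nE}$. By \eqref{eq:scale}, $\Psi_n(2s\B_n)\le s^{-a}$ and $\Psi_n(\B_n/(2s))\ge s^a$. For fixed $s$ and large $n$, both arguments exceed $e^{-nE-\sqrt n}$. Choosing a sufficiently large constant $s$ and applying \eqref{eq:J} yields $\B_n/(2s)\le\beta_n^\star\le2s\B_n$.
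\end{IEEEproof}

Theorem~\ref{thm:order} and \eqref{eq:scale} have the following consequence:
\begin{equation}
\Psi_n(\beta)\lesssim1\ \Longrightarrow\ \beta_n^\star\lesssim\beta,\qquad
\Psi_n(\beta)\gtrsim1\ \Longrightarrow\ \beta_n^\star\gtrsim\beta.
\label{eq:principle}
\end{equation}

\subsection{Proof of Corollary~\ref{cor:simple}}
\label{app:simple}
\begin{IEEEproof}
We have $m_c\le b_c\,\Pi_0(A)^{\rho_c}\Pi_1(B)$. If $\C_1$ is a singleton, put $\beta=\sum_cb_c$ and $y_c=b_c/\beta$. Then
\[
\sum_c(m_c/\beta)^{\lambda_c}\le\sum_c\Pi_0(A)^{1-\lambda_c}y_c^{\lambda_c}\le\sum_c[\Pi_0(A)+y_c]=2.
\]
Placing mass $y_c$ at a law that nearly attains $b_c$, for each $c$, shows that $\Psi_n(\beta)\ge1$. Now apply \eqref{eq:principle}. If $\C_0$ is a singleton, let $\beta$ be the stated solution and put $y_c=(b_c/\beta)^{1/\rho_c}$. The same argument applies to $\sum_cy_c^{1-\lambda_c}\Pi_1(B)^{\lambda_c}$.
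\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:graph}}
\label{app:graph}
\begin{IEEEproof}
A separated graph has $O(n^{d-1})$ edges, and $|\rho_z-\rho_c|\lesssim n^{-1/2}$ for $z\in c$. Replacing $\rho_z$ by $\rho_c$ in the definition of $\G_n$ therefore changes only constants.

For the lower bound, let $G$ be separated, and let $\beta$ be its minimum in that definition. Take uniform priors on $G_0$ and $G_1$. If $c$ contains the edge $z$, then
\[
m_c\ge b_n(z)|G_1|^{-1}|G_0|^{-\rho_c}\gtrsim\beta|G|^{-1/\lambda_c}.
\]
Thus $\Psi_n(\beta)\gtrsim1$, and \eqref{eq:principle} applies.

For the upper bound we sample from the priors, in the spirit of randomised rounding \cite{raghavan}. Put $\beta=\B_n/2$, and choose priors with $\sum_cw_c>1$. The active blocks then have total weight at least $1/2$. Rescale $f_c$ and $g_c$ to have supremum one on their cells, and set them to zero elsewhere. Call the results $\hat f_c,\hat g_c$, and call their prior means $\hat u_c,\hat v_c$. By \eqref{eq:factor},
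\[
b_n(P,Q)\asymp b_c\hat f_c(P)^{\rho_c}\hat g_c(Q)\ \text{ on }c,\qquad m_c\asymp b_c\hat u_c^{\rho_c}\hat v_c.
\]
Since $m_c\le b_c\le\B_n$, an active block has $n^{-d}\le w_c\le2$ and $\hat u_c,\hat v_c\ge n^{-K}$.

Let $N=\lceil4n^K\rceil$. Draw $P_1,\ldots,P_N$ from $\Pi_0$ and $Q_1,\ldots,Q_N$ from $\Pi_1$, all independently. For an active block,
\[
\sum_{i=1}^N\Pr\{\hat f_c(P_i)\ge i\hat u_c/4\}=\mathbb E\big\lfloor4\hat f_c(P_1)/\hat u_c\big\rfloor\ge3.
\]
By independence, at least one of these events occurs with probability at least $1-e^{-3}$. The same holds for the events $\hat g_c(Q_j)\ge j\hat v_c/4$. Thus, with probability greater than $1/2$, there are indices $i_c,j_c$ such that
\begin{equation}
(P_{i_c},Q_{j_c})\in c,\qquad b_n(P_{i_c},Q_{j_c})\gtrsim i_c^{\rho_c}j_c\,m_c.
\label{eq:sample}
\end{equation}
Fix an outcome for which the active blocks satisfying \eqref{eq:sample} have total weight at least $1/4$.

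Group these blocks by the dyadic ranges $i_c\in[I_0,2I_0)$, $j_c\in[I_1,2I_1)$, and $w_c\in[w,2w)$. There are $O(\log^3n)$ groups. The sampled pairs of some group therefore form a separated graph $G$ with $|G|w\gtrsim(\log n)^{-3}$, $|G_0|\le I_0$, and $|G_1|\le I_1$. Since $m_c=\beta w_c^{1/\lambda_c}$ and $1/\lambda_c=1+\rho_c$, every edge $z\in c$ of $G$ satisfies
\[
b_n(z)\gtrsim\beta\,|G_0|^{\rho_c}|G_1|\,\big(|G|\log^3n\big)^{-(1+\rho_c)}.
\]
Hence $\G_n\ge(\log n)^{-K}\B_n$, and Theorem~\ref{thm:order} completes the proof.
\end{IEEEproof}

\section{When the hardest pair determines the prefactor}
From here on, constants may also depend on the classes.

\subsection{Lemma~\ref{lem:envelope}}
\label{app:envelope}
Alexandrov's theorem states that a concave function on an open convex set has a second order Taylor expansion almost everywhere \cite{evans}. Its use to obtain generic nondegeneracy is familiar in optimisation \cite{bolte}.

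\begin{lemma}
\label{lem:envelope}
Let $\phi=\min_z\phi_z$, where the functions $\phi_z$ have uniformly bounded first and second derivatives on an open Euclidean ball. For almost every $\theta$ there are $\xi$ and $K$ such that
\begin{equation}
\phi(\theta+y)\ge\phi(\theta)+\langle\xi,y\rangle-K|y|^2\qquad\text{for all small }y.
\label{eq:support}
\end{equation}
Whenever \eqref{eq:support} holds, $\nabla\phi(\theta)=\xi$ and $|\nabla\phi_z(\theta)-\xi|^2\lesssim\phi_z(\theta)-\phi(\theta)$, uniformly in $z$.
\end{lemma}

\begin{IEEEproof}
For large $K$, the function $\phi(\theta)-K|\theta|^2$ is a minimum of concave functions, so Alexandrov's theorem gives \eqref{eq:support}. Combine \eqref{eq:support} with $\phi\le\phi_z$ and Taylor's formula for $\phi_z$. This gives
\[
\langle\xi-\nabla\phi_z(\theta),y\rangle\le\phi_z(\theta)-\phi(\theta)+K|y|^2.
\]
Taking $y$ to be a small fixed positive multiple of $\xi-\nabla\phi_z(\theta)$ proves the gradient bound. A minimising $z$ has gradient $\xi$, so \eqref{eq:support} and $\phi\le\phi_z$ give $\nabla\phi(\theta)=\xi$.
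\end{IEEEproof}

Apply the lemma with $\theta=r$ and $\phi_z=E_z$. Almost every rate is regular, and at every regular rate $\rho=-E'(r)$ and
\begin{equation}
|\rho_z-\rho|+|\lambda_z-\lambda|\lesssim\sqrt{\Delta(z)}\qquad\text{on }\C_0\times\C_1.
\label{eq:orders}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:criterion}}
\label{app:criterion}
\begin{IEEEproof}
If $\Delta(z)=O(1/n)$, then \eqref{eq:orders} gives $b_n(z)\asymp n^{-1/(2\lambda)}e^{-nE}$ and $\rho_z=\rho+O(n^{-1/2})$. By Theorem~\ref{thm:graph}, every separated graph of such pairs satisfies
\begin{equation}
\Gamma_n\gtrsim\frac{|G|}{|G_1|}\Big(\frac{|G|}{|G_0|}\Big)^\rho.
\label{eq:degree}
\end{equation}
Take $Q$ attaining $N_0(1/n)$. The set $\{P\in\C_0:\Delta(P,Q)\le1/n\}$ meets at least $aN_0(1/n)$ cells. Choose one of its points in each such cell, and join these points to $Q$. Then \eqref{eq:degree} gives $\Gamma_n\gtrsim N_0(1/n)$. Exchanging the classes gives $\Gamma_n\gtrsim N_1(1/n)^\rho$, which proves (i).

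For (ii), put $X=n^{k_0/2}$, $Y=n^{k_1/2}$, and $\beta=L\,Y^{1/\lambda}n^{-1/(2\lambda)}e^{-nE}$ with $L\ge1$. The stated test $\varphi$ rejects when $\max_QQ\on/\beta\ge e^{nr}\max_PP\on$. For $P$ in a null cell $A$, and with $c=A\times B$,
\begin{equation}
e^{nr}\mathbb E_{P\on}[\varphi]\le\sum_B\sum_V\min\Big\{e^{nr}P\on(T_V),\sup_{Q\in B}\frac{Q\on(T_V)}\beta\Big\}
\lesssim\sum_B\sup_{Q\in B}\Big(\frac{b_n(P,Q)}\beta\Big)^{\lambda_c}.
\label{eq:glr0}
\end{equation}
The last step uses \eqref{eq:tilt}, Lemma~\ref{lem:block}, and \eqref{eq:factor}. In the same way, for $Q\in B$,
\begin{equation}
\frac1\beta\,\mathbb E_{Q\on}[1-\varphi]\lesssim\sum_A\sup_{P\in A}\Big(\frac{b_n(P,Q)}\beta\Big)^{\lambda_c}.
\label{eq:glr1}
\end{equation}

For $z\in c$, \eqref{eq:orders} gives $|\lambda_c-\lambda|\lesssim\sqrt{\Delta(z)}+n^{-1/2}$. Therefore, with constants independent of $L$,
\[
\Big(\frac{b_n(z)}\beta\Big)^{\lambda_c}\lesssim\frac{1}{L^aY}\exp\big\{-\lambda_cn\Delta(z)+K\sqrt{\Delta(z)}\log n\big\}\lesssim\frac{e^{-an\Delta(z)}}{L^aY}.
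\]
Here we used $K\sqrt\Delta\log n\le\lambda_cn\Delta/2+O(n^{-1}\log^2n)$.

For each integer $j\ge1$, the set $\{Q\in\C_1:\Delta(P,Q)\le j/n\}$ meets at most $Kj^{d/2}N_1(j/n)\lesssim j^{d/2}Y$ cells. Hence
\[
\sum_B\sup_{Q\in B}e^{-an\Delta(P,Q)}\lesssim Y\sum_{j\ge1}j^{d/2}e^{-a(j-1)}\lesssim Y.
\]
The corresponding sum over null cells is $O(X)$. Thus the left side of \eqref{eq:glr0} is $O(L^{-a})$, and the test is admissible for a large constant $L$. By \eqref{eq:glr1}, its Type II error is $O(\beta X/Y)=O(XY^\rho n^{-1/(2\lambda)}e^{-nE})$. This proves (ii).

If $N_0$ and $N_1$ are bounded, then (ii) with $k_0=k_1=0$ gives $\Gamma_n\lesssim1$. Part (i) gives $\Gamma_n\gtrsim1$, since $N_i\ge1$. Conversely, if $\Gamma_n$ is bounded, then (i) bounds $N_i(1/n)$. For $1/(n+1)\le\eta\le1/n$ we have $N_i(\eta)\lesssim N_i(1/n)$, and $N_i$ is bounded when $\eta$ is bounded away from zero. This proves (iii).

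Finally, suppose that $\C_1$ is convex and that $\Delta(P,Q),\Delta(P,Q')\le\eta$. Apply \eqref{eq:strong} from $(P,(Q+Q')/2)$ to each of these pairs, and add. The linear terms cancel, and the midpoint has nonnegative gap. Thus $|Q-Q'|^2\lesssim\eta$, and $N_1$ is bounded. The argument for $\C_0$ is the same.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:generic}}
\label{app:generic}
\begin{IEEEproof}
Cover $\mathcal O$ by countably many balls whose closures lie in $\mathcal O$. On each ball, apply Lemma~\ref{lem:envelope} to the functions $(r,u)\mapsto E_{(P,Q+u)}(r)$, indexed by $\C_0\times\C_1$. Their derivatives are uniformly bounded by smoothness and compactness. Thus \eqref{eq:support} holds at almost every $(r,u)$.

Fix such a point, and rename $\C_1+u$ as $\C_1$. Restricting \eqref{eq:support} to the rate variable shows that $r$ is regular. The gradient in $u$ is $\nabla_QE_z$. Hence any two pairs $z=(P,Q)$ and $z'=(P',Q')$ with gaps at most $\eta\le1$ satisfy
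\begin{equation}
|\nabla_QE_z-\nabla_QE_{z'}|\lesssim\sqrt\eta.
\label{eq:grad}
\end{equation}

Suppose that $P=P'$. Adding \eqref{eq:strong} to its version with $z$ and $z'$ exchanged gives
\[
2a|Q-Q'|^2\le\langle\nabla_QE_z-\nabla_QE_{z'},Q-Q'\rangle.
\]
By \eqref{eq:grad}, $|Q-Q'|\lesssim\sqrt\eta$. Thus $N_1$ is bounded.

Suppose that $Q=Q'$. Then \eqref{eq:grad} says that $(R_z-R_{z'})/Q$ is within $O(\sqrt\eta)$ of a constant vector. Its mean under $Q$ is zero, so $|R_z-R_{z'}|\lesssim\sqrt\eta$. Since also $|E_z-E_{z'}|\le\eta$, \eqref{eq:inverse} gives $|P-P'|\lesssim\sqrt\eta$. Thus $N_0$ is bounded, and Theorem~\ref{thm:criterion} applies.
\end{IEEEproof}

\section{The range of the prefactor and illustrations}

\subsection{Lemma~\ref{lem:thin}}
The next argument adapts to KL balls the classical fact that a set touched by balls from both sides has Lipschitz normals; see \cite{federer}.

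\begin{lemma}
\label{lem:thin}
For $0<\eta\le1$, we have $\mathcal N(\{z\in\C_0\times\C_1:\Delta(z)\le\eta\},\sqrt\eta)\lesssim\eta^{-(d-2)/2}$.
\end{lemma}

\begin{IEEEproof}
Let $z=(P,Q)$ and $z'=(P',Q')$ have gaps at most $\eta$. Denote their parameters by $R,\nu$ and $R',\nu'$, and put $\delta^2=|R-R'|^2+\eta$. The crossed pairs $(P,Q')$ and $(P',Q)$ have exponents at least $E$. Applying \eqref{eq:gibbs} to them with $V=R'$ gives
\[
D(R'\|P)\ge r-K\eta,\qquad D(R'\|Q)\ge E\ge E_z-\eta.
\]
By \eqref{eq:two}, and by symmetry between $z$ and $z'$,
\begin{equation}
|\langle R'-R,\nu\rangle|+|\langle R'-R,\nu'\rangle|\lesssim\delta^2.
\label{eq:flat}
\end{equation}

Put $\omega=|\nu-\nu'|$ and $V=R+t(\nu'-\nu)$, where $t>0$ is a small constant. Then $V$ is a law, and $\langle\nu'-\nu,\nu'\rangle=-\langle\nu'-\nu,\nu\rangle=\omega^2/2$. By \eqref{eq:two} and \eqref{eq:flat},
\[
D(V\|P)\le r-(at-Kt^2)\omega^2,\qquad D(V\|Q')\le E-(at-Kt^2)\omega^2+K\delta^2.
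\]
Choose $t$ with $at>Kt^2$. Then $D(V\|P)\le r$, so \eqref{eq:gibbs} for $(P,Q')$ gives $D(V\|Q')\ge E$. It follows that $|\nu-\nu'|\lesssim\delta$. By \eqref{eq:inverse}, also $|z-z'|\lesssim\delta$.

Take a maximal family of pairs with gap at most $\eta$ whose laws $R_z$ are $\sqrt\eta$ separated. Every pair with gap at most $\eta$ is within $O(\sqrt\eta)$ of this family, so it suffices to bound its size. For distinct members, $\delta\le\sqrt2\,|R-R'|$.

Fix a member with parameters $R_0,\nu_0$, and consider the members with $|R-R_0|\le\epsilon$. By \eqref{eq:flat} and the bound on normals, any two of them satisfy $|\langle R'-R,\nu_0\rangle|\le K\epsilon|R-R'|$. Fix $\epsilon$ with $K\epsilon\le1/2$. Their orthogonal projections along $\nu_0$ are then $\sqrt\eta/2$ separated points in a bounded subset of an affine space of dimension $d-2$. There are $O(\eta^{-(d-2)/2})$ such points. Finally, $O(1)$ neighbourhoods of radius $\epsilon$, centred at members, cover the family.
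\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:range}}
\label{app:range}
\begin{IEEEproof}
Graphs with one edge give the lower bound in \eqref{eq:range}, and show that $\G_n\ge n^{-K}e^{-nE}$.

Choose a separated graph attaining at least $\G_n/2$. Its average degrees are at most polynomial in $n$, so all its edges have gap $O(n^{-1}\log n)$. Lemma~\ref{lem:thin} gives $|G|\le n^{(d-2)/2+o(1)}$. Both average degrees are at least one. Their product is at most $|G|$, because $|G|\le|G_0||G_1|$. Therefore, for any edge $z$,
\[
\G_n\le2\,n^{-1/(2\lambda_z)}e^{-nE}\,|G|^{\max(1,\rho_z)}.
\]
By compactness, $\operatorname{dist}(z,\Sigma)\to0$. Continuity and Theorem~\ref{thm:graph} give the upper bound.

For the examples, note that $R_{z_0}\ne P_0$, so $\nabla_PE_{z_0}\ne0$. Near $P_0$, the set $\{P:E_{(P,Q_0)}=E_{z_0}\}$ is thus a smooth manifold of dimension $d-2$. If $s=0$, take $\C_0=\{P_0\}$. Otherwise, let $\C_0$ be the image, in a small chart of this manifold, of a product of $d-2$ self-similar Cantor sets of dimension $s/(d-2)$. Use intervals when $s=d-2$.

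All pairs in $\C_0\times\{Q_0\}$ are hardest, and every nonempty relatively open subset of $\C_0$ meets $n^{s/2+o(1)}$ cells. Here $\G_n=\sup_G\min_{z\in G}b_n(z)|G|$. Every separated graph has at most $n^{s/2+o(1)}$ edges. This size is attained within any fixed neighbourhood of a pair maximising $-1/(2\lambda_z)$. Theorem~\ref{thm:graph} and continuity give the first limit. The second follows by the same construction in the variable $Q$, for which $\G_n=\sup_G\min_{z\in G}b_n(z)|G|^{\rho_z}$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:ball}}
\label{app:ball}
\begin{IEEEproof}
Put $\ell=Q/P$, $H=\mathbb E_P[\ell^\lambda]$, and $H'=\mathbb E_P[\ell^\lambda\log\ell]$. Then
\[
\chi(Q):=D(R_{\lambda,(P,Q)}\|P)=\lambda H'/H-\log H.
\]
The map $\Phi(Q)=(D_\lambda(Q\|P),\chi(Q))$ thus has the same rank as $Q\mapsto(H,H')$. The gradients of $H$ and $H'$ are $\lambda\ell^{\lambda-1}$ and $\ell^{\lambda-1}(1+\lambda\log\ell)$. Hence $\Phi$ has rank two on the simplex whenever the vectors $\ell^{1-\lambda}$, $1$, and $\log\ell$ are linearly independent. By strict convexity of the exponential, this holds whenever $\ell$ takes at least three values.

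The function $D_\lambda(\cdot\|P)$ is convex and vanishes at $P$. Its level set $\mathcal S$ at height $\delta$ is the boundary of a convex body of dimension $d-1\ge2$. It is therefore connected, and it meets each ray from $P$ once. The laws for which $\ell$ takes two values lie on finitely many such rays. Thus $\Phi$ has rank two at all but finitely many points of $\mathcal S$, and $I=\chi(\mathcal S)$ is an interval of positive length.

Let $r\in I$ and $M=\Phi^{-1}(\delta,r)$. For $Q\in M$, the pair $(P,Q)$ has order $\lambda$ and exponent $\rho(\delta-r)>0$. Hence $0<r<\delta\le D(\C_1\|\C_0)$. By \eqref{eq:pair}, every $Q\in\C_1$ satisfies
\[
E_{(P,Q)}\ge\rho[D_\lambda(Q\|P)-r]\ge\rho(\delta-r).
\]
Thus $E(r)=\rho(\delta-r)$ on $I$, and the interior points of $I$ are regular.

Exclude the endpoints of $I$ and the values of $\chi$ at the finitely many exceptional points. Then $M$ is a nonempty compact manifold of dimension $d-3$, on which $\Phi$ has rank two. The implicit function theorem and compactness give $\operatorname{dist}(Q,M)\lesssim|\Phi(Q)-(\delta,r)|$ on $\C_1$.

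If $\Delta(P,Q)\le\eta\le1$, the last display gives $0\le D_\lambda(Q\|P)-\delta\le\eta/\rho$. Also, \eqref{eq:orders} gives $|\chi(Q)-r|\lesssim|\lambda_{(P,Q)}-\lambda|\lesssim\sqrt\eta$. The set of these $Q$ therefore lies within $O(\sqrt\eta)$ of $M$, and it contains $M$. Hence $N_1(\eta)\asymp\eta^{-(d-3)/2}$, while $N_0(\eta)=1$. Parts (i) and (ii) of Theorem~\ref{thm:criterion} give the result.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:smooth}}
\label{app:smooth}
\begin{IEEEproof}
By the constant rank theorem, each of the two projections becomes a coordinate projection in finitely many bi-Lipschitz charts covering $\Sigma$.

If $\Delta(P,Q)\le\eta$, then $(P,Q)$ is within $O(\sqrt\eta)$ of some $(P',Q')\in\Sigma$. For fixed $Q$, these points lie in each chart within $O(\sqrt\eta)$ of one coordinate slice of dimension $k_0$. Hence $N_0(\eta)\lesssim\eta^{-k_0/2}$ for $\eta\le1$. Similarly, $N_1(\eta)\lesssim\eta^{-k_1/2}$. Theorem~\ref{thm:criterion}(ii) gives the upper bound and the assertion about the GLR test.

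For the lower bound, choose one representative in each cell. Join the representatives of $A$ and $B$ whenever $A\times B$ meets $\Sigma$. This graph is separated, and its edges have gap $O(1/n)$. The same charts give $|G|\asymp n^{s/2}$, $|G_1|\lesssim n^{(s-k_0)/2}$, and $|G_0|\lesssim n^{(s-k_1)/2}$. Inequality \eqref{eq:degree} completes the proof.
\end{IEEEproof}

\end{document}
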